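\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathds{1}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Reg}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Exact Learning Curve of Assumption-Free Transfer\\ for Latent Variable Network Models}
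\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source network on $n$ nodes shares its latent variables with a target network, which is observed on only $n_Q \ll n$ nodes. Known guarantees for estimating the rest of the target require smoothness or low rank, together with a similarity condition between the two networks. We drop these conditions. The latent space and both link functions are arbitrary and unknown, and source edge probabilities are at most $D/n$. We determine the limit of the minimax regret against an oracle that knows the model and sees $(1-o(1))n$ source nodes. Let $\theta = \lim e\log(n_Q)/D$. If $D$ is below $\frac e2\log n$, the limit is $1/4$ for $\theta \le 1/2$, it is $\theta(1-\theta)$ for $1/2 \le \theta \le 1$, and it is $0$ for $\theta \ge 1$. For larger $D$ it is $1/4$, the regret of ignoring the data. The optimal estimator is not computationally efficient. Its analysis rests on a dimension-free theorem: any latent model that predicts source neighborhoods correctly can stand in for the true one, for every target.
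\end{abstract}

\section{Introduction}

Jalan, Mazumdar, Mukherjee and Sarkar \cite{JMMS24} introduced the following transfer problem. A source network is observed in full. A target network on the same nodes is observed only on a small induced subgraph, as when interactions can be tested among only a few metabolites. Almost all nodes then have no target data, and whatever is learned about them must come through the source.

Their message is that shared latent variables make this possible. Their main theorem needs considerably more. Both link functions are H\"older smooth on $[0,1]^d$, a graph distance in the source controls the latent distance, and a \emph{rankings assumption} makes near neighbors in the source near neighbors in the target. The source is dense, and they ask what can be done at edge density $O(\frac{\log n}{n})$. In this paper we ask what shared latent variables give by themselves. How much target data is needed to extract everything the source knows about the target, when nothing else is assumed?

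{\bf Latent variable models.} A \emph{model} $\mathcal M$ consists of a standard probability space $(\X,\mu)$ and symmetric measurable functions $f_P,f_Q:\X^2\to[0,1]$. For $1\le D\le n$ put $\rho = D/n$. Latent variables $x_1,\dots,x_n$ are drawn i.i.d.\ from $\mu$, and
\[
P_{ij} = \rho f_P(x_i,x_j), \qquad Q_{ij} = f_Q(x_i,x_j).
\]
We observe a graph $A_P$ on $[n]$ with edge probabilities $P_{ij}$, and a graph $A_Q$ on a set $S$ of $n_Q$ nodes with edge probabilities $Q_{ij}$. All edges are independent given the latent variables. The nodes are exchangeable, so a fixed $S$ is equivalent to a uniformly random one. The estimator knows the bound $D$ and nothing about $\mathcal M$, which may change with $n$.

{\bf Transfer learning without assumptions.} An arbitrary source may carry no information about the target, so one cannot ask for small error. One can ask to do as well as someone who knows the model.

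\begin{defn}[Oracle Risk and Regret]\label{defn:regret}
Let $\eta=(\log n)^{-1/4}$. Take distinct $i,j\notin S$ and a set $V^-\supset S\cup\{i,j\}$ of $\lfloor(1-\eta)n\rfloor$ nodes. The oracle risk and the minimax regret are
\begin{align*}
R^*(\mathcal M) &:= \EE\,\Var\big(Q_{ij}\mid A_P[V^-,V^-],\,x_S\big),\\
\Reg(n,n_Q,D) &:= \inf_{\hat Q}\sup_{\mathcal M}\Big\{\EE\Big[\frac1{n^2}\|\hat Q-Q\|_F^2\Big]-R^*(\mathcal M)\Big\}.
\end{align*}
\end{defn}

The oracle knows $\mu$, $f_P$, $f_Q$ and the latent variables of $S$, so $A_Q$ would tell it nothing more. Its one handicap is the loss of an $o(1)$ fraction of the source nodes (see Remark~\ref{rem:slack}). The constant estimate $1/2$ shows that $\Reg\le 1/4$. We find the limit of the regret.

\begin{theorem}[Theorem~\ref{thm:minimax}, Informal]
Let $e\log(n_Q)/D\to\theta$. If $D$ is below $\frac e2\log n$, then
\[
\Reg(n,n_Q,D)\ \longrightarrow\ \mathcal R(\theta):=
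\begin{cases}
1/4 & \theta\le 1/2,\\
\theta(1-\theta) & 1/2\le\theta\le1,\\
0&\theta\ge1.
\end{cases}
\]
If $D$ is above $\frac e2\log n$, then $\Reg(n,n_Q,D)\to1/4$ for every $\theta$.
\end{theorem}

So with a large source, about $\exp(D/e)$ target nodes replace every structural assumption, in any latent dimension. Fewer than about $\exp(D/(2e))$ are worthless in the worst case. Sparsity helps because it limits how much the source can reveal about each node. Our contributions are the following.

{\bf (1) Algorithm for Arbitrary Latent Variable Models.} Algorithm~\ref{alg:main} computes node features from the source and regresses the target on them. For each source, its regret is bounded by a function of the fraction of nodes that the source locates more finely than $n_Q$ samples can resolve (Theorem~\ref{thm:upper}). This requires no identifiability, because of an interchangeability theorem for latent models (Theorem~\ref{thm:swap}).

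{\bf (2) Exact Minimax Regret.} We bound that fraction sharply (Proposition~\ref{prop:cutset}) and prove matching lower bounds (Theorem~\ref{thm:minimax}). The hardest instances are stochastic block models (SBMs) whose target has two communities that coarsen those of the source.

{\bf (3) When Vanishing Error Is Possible.} For a fixed model and any $D\to\infty$, vanishing error is possible exactly when $f_Q(x,y)$ is determined by the rows $f_P(x,\cdot)$ and $f_P(y,\cdot)$ (Corollary~\ref{cor:fixed}). This settles the statistical side of the sparsity question in \cite{JMMS24}.

These results concern statistical limits. Unlike the algorithms of \cite{JMMS24}, ours does not run in polynomial time. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Other Related Work}

The error bound of \cite{JMMS24} is of order $(\log n/n_Q)^{(\beta\wedge1)/(2d)}$ for a $\beta$-smooth target. They also give nearly matching bounds for SBMs that can be clustered exactly. Later work obtains minimax rates for low-rank matrices with shared singular subspaces \cite{JJMMS25}, and studies transfer in parametric latent space models \cite{FQF25}, from proxy embeddings \cite{CTD26}, and between unaligned graphs with similar graphons \cite{WCMC25}. Node-level prediction in latent position graphs has been analyzed for local averaging \cite{GKBD24} and for graph neural networks \cite{KV26}. None of these works competes with the Bayes oracle uniformly over all source and target links.

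The closest relative of Theorem~\ref{thm:swap} is the result of \cite{TKH21} that contrastive features of a topic model linearly represent posterior moments, under conditions on the topics or landmarks. Our theorem has no such conditions. Its duality step follows Blackwell's comparison of experiments \cite{Bla53}. Its use of analytic continuation goes back to \cite{BEK99} and is familiar from population recovery \cite{MS13}.

Several other tools come from information theory. The constant $1/e$ is the capacity of the peak-limited Poisson channel \cite{Kab78,Wyn88}. Lemma~\ref{lem:cover} is a version of soft covering \cite{HV93,Hay06}. Lemma~\ref{lem:code} is a universal coding bound; see \cite{BWWW20,DA21} for universal codes for graphs, and \cite{PW16} for the passage from transport distance to divergence. Lemma~\ref{lem:pin} adapts the pinning lemma \cite{Mon08,CKPZ18}. Proposition~\ref{prop:cutset} and Lemma~\ref{lem:decode} treat the graph as a multiple-access channel \cite{CT06}, using Arimoto's converse \cite{Ari73} and random coding.

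{\bf Notation.} Logarithms are natural, and $x_T=(x_v)_{v\in T}$. For a vector $\lambda$ indexed by a finite set $U$, $\Poi(\lambda)$ and $\Ber(\lambda)$ are the product Poisson and Bernoulli laws on $\NN^U$. Subsets of $U$ are identified with their indicator vectors. To \emph{$r$-thin} a set or multiset is to keep each point independently with probability $r$; this turns $\Poi(\lambda)$ into $\Poi(r\lambda)$. For a measure $K$ we write $K\psi=\int\psi\,dK$, and $\|\cdot\|_1$ is the $\ell^1$ norm. Asymptotics are as $n\to\infty$. Throughout, $\delta\in(0,1)$ is fixed and
\begin{equation}\label{eq:standing}
n_Q\to\infty,\qquad n_Q\le n^{1-\delta}.
\end{equation}

\section{Estimating Latent Variable Models without Rankings}\label{sec:alg}

Algorithm~\ref{alg:main} does not try to estimate $f_P$ or the latent variables. It estimates only the law of the neighborhood that a new node would have in a large set $U$ of source nodes. It explains this law by a finite mixture, whose components need not resemble the true latent variables. The posterior weights of the components are the features of a node.

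{\bf A reference law for the source.} Let $L=\lceil n^{\delta/8}\rceil$ and $k_*=\lceil n^{1/2-\delta/4}\rceil$. Consider the SBMs in which node number $v$ lies in block $(v\bmod L,\,a_v)$, with $a_v$ i.i.d.\ uniform on $[k_*]$, and whose connection probabilities lie in $\{\rho/L,2\rho/L,\dots,\rho\}$. Let $\bar{\mathsf P}$ be the uniform mixture of these laws on graphs.

{\bf Features.} Put $r=1-\eta/4$, $\eps=\exp(-\sqrt{\log n})$ and $t=2n_Q/\log n_Q$. For a finite list $\Lambda=(\lambda'_1,\dots,\lambda'_k)$ of vectors in $[0,\rho]^U$, let $p_\Lambda=\frac1k\sum_a\Poi(\lambda'_a)$ and $p_{r\Lambda}=\frac1k\sum_a\Poi(r\lambda'_a)$. For $N\in\NN^U$ define
\[
m_a(N)=\frac{\Poi(r\lambda'_a)(N)}{k\,p_{r\Lambda}(N)},\qquad
\phi_a(N)=m_a(N)\,\ind\{m_a(N)\le t/k\},
\]
with $m_a=1/k$ if the denominator is zero. The truncation discards weights that are too concentrated to be useful with $n_Q$ target nodes. The discarded mass is $\tau_\Lambda=1-\EE_{N\sim p_{r\Lambda}}\|\bm\phi(N)\|_1$. For $B\in[-\frac12,\frac12]^{k\times k}$ let
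\[
h_B(N,N')=\tfrac12+\bm\phi(N)^TB\,\bm\phi(N')\in[0,1].
\]

\begin{algorithm}[t]
\caption{$\hat Q$-Estimation for Arbitrary Latent Variable Models}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $A_P$, $A_Q$, $S$, $D$, $\delta$.
\State Set all entries of $\hat Q$ to $1/2$. Fix disjoint $S_1,S_2\subset S$ of size $\lfloor n_Q/2\rfloor$.
\For{$i<j$ outside $S$}
\State Number the nodes of $V=[n]\setminus(S\cup\{i,j\})$ from $1$ to $\bar n=n-n_Q-2$.
\State Draw $u$ uniformly from $\{\bar n-\lfloor\eta n/4\rfloor,\dots,\bar n-1\}$. Let $U$ be the first $u$ nodes of $V$.
\State Let $\bar p$ be the law under $\bar{\mathsf P}$ of the neighborhood in $U$ of node $u+1$, given $A_P[U,U]$.
\State Among finite lists with $\|p_\Lambda-\bar p\|_1\le\eps$, choose $\Lambda$ minimizing $\tau_\Lambda$ up to $1/n$.
\Statex \hspace{\algorithmicindent}If there is no such list, take $k=1$ and $\bm\phi=0$.
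\State For $s\in S\cup\{i,j\}$, let $N_s$ be an $r$-thinning of the source neighborhood of $s$ in $U$.
\State Let $\hat B$ minimize $\sum_{s\in S_1,s'\in S_2}(A_{Q;ss'}-h_B(N_s,N_{s'}))^2$ over $B\in[-\frac12,\frac12]^{k\times k}$.
\State Set $\hat Q_{ij}=\hat Q_{ji}=h_{\hat B}(N_i,N_j)$.
\EndFor
\State \textbf{return} $\hat Q$.
\end{algorithmic}
\end{algorithm}

The regret of the algorithm is governed by one property of the source.

\begin{defn}[Localization Probability]\label{defn:loc}
Fix a set $T_0$ of $n_Q+\lceil2\sqrt n\rceil$ nodes and a node $i\notin T_0$. The localization probability $\tau=\tau(\mu,f_P)$ is the supremum of $\PP[x_i\in\mathcal L]$ over all measurable rules that map $(A_P,x_{T_0})$ to a set $\mathcal L\subset\X$ with $\mu(\mathcal L)\le\frac{\log n_Q}{n_Q}$.
\end{defn}

\begin{theorem}\label{thm:upper}
Suppose $D\le(1-\delta)\frac e2\log n$. Uniformly over all models, Algorithm~\ref{alg:main} satisfies
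\[
\EE\Big[\frac1{n^2}\|\hat Q-Q\|_F^2\Big]\le R^*(\mathcal M)+\frac{1-(1-\tau)^2}{4}+o(1).
\]
\end{theorem}

To read the bound, suppose the source places a node in a region so small that it probably contains no node of $S$. The oracle can look up $f_Q$ there and the estimator cannot. This costs at most $1/4$ on each pair containing such a node. The theorem says that there is no other cost.

The main difficulty is that the mixture is fitted to the source alone. Very different mixtures can fit equally well, and the fitted one might omit exactly what the target depends on. The next theorem shows that after slight thinning it cannot.

\begin{theorem}[Interchangeability]\label{thm:swap}
For every $\xi>0$ there is $\xi'>0$, depending only on $\xi$, with the following property. Let $U$ be finite, let $r\in(0,1)$, let $x\mapsto\lambda_x\in[0,\infty)^U$ be measurable on $(\X,\mu)$, and let $\lambda'_1,\dots,\lambda'_k\in[0,\infty)^U$. Suppose that
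\[
\Big\|\int\Poi(\lambda_x)\,d\mu(x)-\frac1k\sum_a\Poi(\lambda'_a)\Big\|_1^{1-r}\le\xi'.
\]
Then for every measurable $f:\X^2\to[0,1]$ there is $B'\in[0,1]^{k\times k}$ such that
\[
\Big\|\iint f(x,y)\,\Poi(r\lambda_x)\otimes\Poi(r\lambda_y)\,d\mu(x)d\mu(y)-\frac1{k^2}\sum_{a,b}B'_{ab}\,\Poi(r\lambda'_a)\otimes\Poi(r\lambda'_b)\Big\|_1\le\xi.
\]
\end{theorem}

There is no dependence on $|U|$, on $k$, or on the size of the intensities. Moreover $B'$ has the same range as $f$, which is what preserves the constant $1/4$ in Theorem~\ref{thm:upper}.

It remains to bound $\tau$. A pair of nodes carries at most about $\rho/e$ nats. A set of $\alpha n$ nodes touches about $(\alpha-\alpha^2/2)n^2$ pairs, and locating all of them takes about $\alpha n\log n_Q$ nats. This suggests $\alpha\le2(1-\theta)$.

\begin{prop}\label{prop:cutset}
Suppose $D=O(\log n)$ and $e\log(n_Q)/D\to\theta\in[0,\infty]$. Uniformly over all sources,
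\[
\tau\le\min\{1,\,2(1-\theta)_+\}+o(1).
\]
\end{prop}

A denser source can always be thinned. This gives a complete answer for a fixed model at any diverging degree.

\begin{cor}\label{cor:fixed}
Fix a model, let $W_x=f_P(x,\cdot)\in L^2(\mu)$, and let $R_\infty=\EE\,\Var(f_Q(x_1,x_2)\mid W_{x_1},W_{x_2})$. Let $D\to\infty$ at any rate, with $D\le n$. Thin the source edges so that $D$ is replaced by $D\wedge\log n_Q$, and run Algorithm~\ref{alg:main} with $\delta\wedge\frac14$ in place of $\delta$. Then $\EE[\frac1{n^2}\|\hat Q-Q\|_F^2]\to R_\infty$. Every estimator has risk at least $R_\infty-o(1)$.
\end{cor}

\section{Minimax Regret}

We now show that Algorithm~\ref{alg:main} is optimal, including the constant, and that the restriction on $D$ in Theorem~\ref{thm:upper} is necessary.

\begin{theorem}[Exact Minimax Regret]\label{thm:minimax}
Assume \eqref{eq:standing}.
\begin{enumerate}
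\item[(a)] If $D\le(1-\delta)\frac e2\log n$ and $e\log(n_Q)/D\to\theta\in[0,\infty]$, then $\Reg(n,n_Q,D)\to\mathcal R(\theta)$. Algorithm~\ref{alg:main} attains this limit.
\item[(b)] If $D\ge(1+\delta)\frac e2\log n$, then $\Reg(n,n_Q,D)\to1/4$.
\end{enumerate}
Both lower bounds hold over pairs of SBMs in which the target has two communities, each a union of source communities.
\end{theorem}

The upper bound in (a) is Theorem~\ref{thm:upper} with $\tau=2(1-\theta)$, since $\frac14(1-(2\theta-1)^2)=\theta(1-\theta)$. For the lower bound, we give nearly a $2(1-\theta)$ fraction of the nodes rare community labels, which the oracle can decode jointly from the source. The whole curve is visible when $n\ge n_Q^{4+\Omega(1)}$.

The two sample sizes act differently. Regret falls continuously with $\theta$, whereas a source with too few nodes for its degree can be entirely useless. In the proof of (b), a small set of nodes holds private random bits that only the oracle can read. These bits act as one-time pads for the target communities of almost all other nodes. Part (b) covers the dense sources of \cite{JMMS24}, so some structural assumption like theirs is needed for any uniform guarantee there.

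\begin{remark}[The Oracle's Sample Size]\label{rem:slack}
For a fixed model, $\rho$ and $n_Q$, the oracle risk lies in $[0,1/4]$ and is nonincreasing in the number of source nodes. So the handicap in Definition~\ref{defn:regret} changes it by $O(\eta)$ on average over $n\in[n_0,2n_0]$. It can matter only at exceptional sizes where the oracle's own risk drops abruptly. Our lower bounds also hold against the oracle that sees all $n$ nodes. We do not claim the upper bound against that oracle at every $n$.
\end{remark}

\section{Conclusion}

We determined the minimax regret of network transfer when shared latent variables are the only link between source and target. For sparse sources it follows the curve $\mathcal R(\theta)$, and it is attained by features computed without any target edges.

Two questions stand out. The first is computational. The Bayes oracle itself is believed to be intractable for some sparse SBMs \cite{DKMZ11}, so the natural goal is an efficient estimator that competes with efficient oracles. The second is to find the curve when the target is also sparse, so that the number of target edges becomes a separate constraint.

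\appendix
\section{Proofs}\label{app:proofs}

We take $n$ large. The letter $c$ denotes positive constants that do not depend on $n$ or on the model, and may change from line to line. In the upper bounds, all $o(1)$ terms are uniform over models. A pair of nodes \emph{touches} a set if it has an endpoint in that set.

\subsection{Preliminaries}

For $0\le a\le b\le1/2$ we have
\begin{equation}\label{eq:kl}
\KL(\Ber(a)\|\Ber(b))\le\log\frac{1-a}{1-b}\le2(b-a).
\end{equation}
Taking $b=\rho$ shows that any $M$ entries of $A_P$ have mutual information at most $2\rho M$ with the latent variables. The next lemma gives the sharp constant.

\begin{lemma}\label{lem:pair}
Fix $s\in(0,1]$. For all small enough $\rho$ and all $a\in[0,\rho]$,
\[
a^{1+s}(\rho/e)^{-s}+(1-a)^{1+s}(1-\rho/e)^{-s}\le\exp\big(s\rho(1/e+2s)\big).
\]
\end{lemma}
\begin{proof}
The left side is convex in $a$. At $a=0$ it is $1+s\rho/e+O(\rho^2)$. At $a=\rho$ it is $1+\rho(s/e+e^s-1-s)+O(\rho^2)$, and $e^s-1-s\le s^2$.
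\end{proof}

\begin{lemma}[Soft Covering]\label{lem:cover}
Let $s,\rho$ be as in Lemma~\ref{lem:pair} and let $|U|\le n$. If $\lambda,\lambda_1,\dots,\lambda_k$ are i.i.d.\ in $[0,\rho]^U$, then
\[
\EE\Big\|\frac1k\sum_a\Ber(\lambda_a)-\EE\,\Ber(\lambda)\Big\|_1\le4\exp\Big(-\frac s{1+s}\big(\log k-D(1/e+2s)\big)\Big).
\]
\end{lemma}
\begin{proof}
Independent centered variables satisfy $\EE|\sum_aX_a|^{1+s}\le2\sum_a\EE|X_a|^{1+s}$ \cite{BE65}. Applying this at each $N\subset U$ bounds the left side by
\[
4k^{-s/(1+s)}\sum_N\big(\EE\,\Ber(\lambda)(N)^{1+s}\big)^{1/(1+s)}.
\]
Let $p_0=\Ber(\rho/e,\dots,\rho/e)$. By H\"older's inequality the sum is at most $(\EE\sum_N\Ber(\lambda)(N)^{1+s}p_0(N)^{-s})^{1/(1+s)}$. The inner sum factors over $U$, and Lemma~\ref{lem:pair} bounds each factor.
\end{proof}

We also use the two-constants theorem \cite[Ch.~4]{Ran95} in the following form.

\begin{lemma}\label{lem:slit}
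Let $g$ be analytic on the open unit disc with $|g|\le2$, and let $b\in(0,1)$. If $|g|\le\Delta\le1$ on $[1-b,1)$, then $|g(0)|\le2\Delta^{b/\pi}$.
\end{lemma}
Indeed $|g(0)|\le2^{1-\omega}\Delta^\omega$, where $\omega=\frac2\pi\arcsin\frac b{2-b}\ge b/\pi$ is the harmonic measure at $0$ of the slit $[1-b,1)$.

\subsection{Proof of Theorem~\ref{thm:swap}}

Let $\nu$ be the law of $\lambda_x$ and let $\nu'=\frac1k\sum_a\delta_{\lambda'_a}$. Let $\Delta\le1$ be the $\ell^1$ distance between the two unthinned mixtures, and write $K_\lambda=\Poi(r\lambda)$.

The $l$-th moment of $K_\lambda\psi$ involves $l$ independent samples from the same $\lambda$, while $\Delta$ controls only one sample. However, one unthinned sample can simulate $l$ strongly correlated thinned samples. We then continue analytically in the correlation.

\begin{lemma}\label{lem:moments}
For every $\psi:\NN^U\to[-1,1]$ and every integer $l\ge1$,
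\[
\Big|\int(K_\lambda\psi)^l\,d(\nu-\nu')(\lambda)\Big|\le2\Delta^{(1-r)/(\pi l)}.
\]
\end{lemma}
\begin{proof}
Fix $\lambda$. For $z\in[0,1)$ let $T_z$ be the Markov kernel that $z$-thins its input and adds an independent $\Poi((1-z)r\lambda)$ sample. It preserves $K_\lambda$. The generating function of the Charlier polynomials, $G_w(N)=\prod_v(1+w_v)^{N_v}e^{-r\lambda_vw_v}$, satisfies $T_zG_w=G_{zw}$. These polynomials form an orthogonal basis of $L^2(K_\lambda)$, where we omit coordinates with $\lambda_v=0$. Hence $T_z=\sum_{d\ge0}z^d\Pi_d$, with $\Pi_d$ the orthogonal projection onto the Charlier polynomials of total degree $d$. This series defines a contraction of complex $L^2(K_\lambda)$ for every complex $|z|<1$.

Multiplication by $\psi$, denoted $M_\psi$, is also a contraction. Therefore
\[
\Phi_\lambda(z):=\big\langle1,(M_\psi T_z)^{l-1}\psi\big\rangle_{L^2(K_\lambda)}
\]
is analytic and bounded by $1$ on the disc, and $\Phi_\lambda(0)=(K_\lambda\psi)^l$. For $z\in[0,1)$ it equals $\EE[\psi(N^1)\cdots\psi(N^l)]$, where $N^1,\dots,N^l$ is the stationary chain with kernel $T_z$.

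Let $b=(1-r)/l$ and $z\in[1-b,1)$. The initial state and the $l-1$ added samples of this chain are independent Poisson vectors. Their total intensity is
\[
r\big(1+(l-1)(1-z)\big)\lambda\le r(2-r)\lambda\le\lambda.
\]
So they can be obtained by randomly splitting the points of one $\Poi(\lambda)$ sample, with probabilities that do not depend on $\lambda$. It follows that $\Phi_\lambda(z)=\Poi(\lambda)\chi_z$ for a function $|\chi_z|\le1$ that does not depend on $\lambda$. Thus $g(z)=\int\Phi_\lambda(z)\,d(\nu-\nu')$ satisfies $|g|\le\Delta$ on $[1-b,1)$. Now apply Lemma~\ref{lem:slit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:swap}]
Call the two measures in the conclusion $q_f$ and $q'_{B'}$. For $\Psi:\NN^U\times\NN^U\to[-1,1]$ let $Y_\Psi(\lambda,\tilde\lambda)=(K_\lambda\otimes K_{\tilde\lambda})\Psi$. The measures $q'_{B'}$ form a compact convex subset of $\ell^1$, so by duality
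\[
\min_{B'}\|q_f-q'_{B'}\|_1=\sup_\Psi\Big(q_f\Psi-\max_{B'}q'_{B'}\Psi\Big)\le\sup_\Psi\int(Y_\Psi)_+\,d(\nu\otimes\nu-\nu'\otimes\nu').
\]
When either argument is fixed, $Y_\Psi$ has the form $K_\lambda\psi$ with $|\psi|\le1$. Replacing $\nu$ by $\nu'$ in one argument at a time, Lemma~\ref{lem:moments} shows that the $l$-th moments of $Y_\Psi$ under the two product laws differ by at most $4(\xi')^{1/(\pi l)}$. Choose a polynomial $\sum_lc_ly^l$ within $\xi/4$ of $y_+$ on $[-1,1]$. The supremum is then at most $\xi/2+4\sum_{l\ge1}|c_l|(\xi')^{1/(\pi l)}$, which is at most $\xi$ for small $\xi'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The diagonal and the pairs touching $S$ contribute $o(1)$ to the risk. We therefore fix $i,j\notin S$ and use the notation of Algorithm~\ref{alg:main}. Let $\tilde N_i,\tilde N_j$ be the neighborhoods in $U$ before thinning.

\subsubsection{Approximation by block models}

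\begin{lemma}\label{lem:code}
The law $\mathsf P$ of $G=A_P[V,V]$ satisfies $\KL(\mathsf P\|\bar{\mathsf P})\le n^{1-c}$.
\end{lemma}
\begin{proof}
For two laws on graphs, let $d_{\rm ed}$ be the least expected number of differing edges under a coupling. We first find a component $\mathsf P'$ of $\bar{\mathsf P}$ with $d_{\rm ed}(\mathsf P,\mathsf P')\le n^{1-c}$.

Call $v\bmod L$ the class of node $v$. Give each class an independent codebook of $k_*$ i.i.d.\ points from $\mu$. Given the codebooks, define laws $\mathsf H_0,\dots,\mathsf H_{\bar n}$ as follows. Under $\mathsf H_v$, nodes $1,\dots,v$ draw their latent variables uniformly from the codebook of their class, and the other nodes draw from $\mu$. Nodes in different classes are joined according to $\rho f_P$. There are no edges within a class.

Couple $\mathsf H_{v-1}$ and $\mathsf H_v$ so that they share all latent variables except $x_v$ and all edges not at $v$. Given these latent variables and the codebooks, the neighborhood of $v$ has law $p_1=\EE\,\Ber(\lambda)$ under $\mathsf H_{v-1}$ and $p_2=\frac1{k_*}\sum_a\Ber(\lambda_a)$ under $\mathsf H_v$. The codebook of $v$ is independent of the latent variables in other classes, so Lemma~\ref{lem:cover} applies. With $s=\delta/32$ we have $\log k_*-D(1/e+2s)\ge\frac\delta8\log n$, and hence $\EE\|p_1-p_2\|_1\le n^{-c}$. Under both laws $\EE|N|^2\le2D^2$. By Cauchy--Schwarz, a maximal coupling changes at most
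\[
\sum_N|p_1(N)-p_2(N)|\,|N|\le2D\|p_1-p_2\|_1^{1/2}
\]
edges in expectation. Summing over $v$, some choice of codebooks has $d_{\rm ed}(\mathsf H_0,\mathsf H_{\bar n})\le n^{1-c}$. Restore the edges within classes in both laws, and round the probabilities of the second up to the grid $\{\rho/L,\dots,\rho\}$. This changes $O(nD/L)$ edges in expectation and produces $\mathsf P$ and the required $\mathsf P'$.

Next let $\mathsf P_1$ be the law with link $f_P\vee\frac1L$. By convexity and \eqref{eq:kl}, $\KL(\mathsf P\|\mathsf P_1)\le nD/L$. Adding an edge multiplies each of $\mathsf P_1(G)$ and $\mathsf P'(G)$ by a factor in $[\rho/L,2\rho]$, since this holds for every value of the latent variables. So $F=\log(\mathsf P_1/\mathsf P')$ changes by at most $\log(2L)$ per edge. Also $\EE_{\mathsf P'}F\le0$. Therefore
\[
\KL(\mathsf P\|\mathsf P')=\KL(\mathsf P\|\mathsf P_1)+\EE_{\mathsf P}F\le nD/L+\log(2L)\,d_{\rm ed}(\mathsf P,\mathsf P')\le n^{1-c}.
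\]
Passing from $\mathsf P'$ to $\bar{\mathsf P}$ adds at most the logarithm of the number of components. This is at most $(Lk_*)^2\log L\le n^{1-c}$.
\end{proof}

\subsubsection{Reduction to a Poisson mixture}

For the analysis only, we reveal a few latent variables. Draw $\gamma$ uniformly from $[0,n^{-1/2}]$, and let $T$ contain each node of $V$ independently with probability $1-e^{-\gamma}$. Define
\[
\F=\big(u,\ \gamma,\ T\cap U,\ x_{S\cup(T\cap U)},\ A_P[S\cup U,S\cup U]\big),\qquad
\lambda_x(v)=\rho\,\EE[f_P(x,x_v)\mid\F]\quad(v\in U).
\]
Let $p=\int\Poi(\lambda_x)\,d\mu$ and $p_r=\int\Poi(r\lambda_x)\,d\mu$.

We define an idealized law $\PP^\circ$. Under it $\F$ has its true law. Given $\F$, the pairs $(x_i,\tilde N_i)$ and $(x_j,\tilde N_j)$ are independent, with $x\sim\mu$ and $\tilde N\sim\Poi(\lambda_x)$. Finally $N_i,N_j$ are $r$-thinnings of $\tilde N_i,\tilde N_j$.

\begin{lemma}[Pinning]\label{lem:pin}
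The laws of $(\F,x_i,x_j,\tilde N_i,\tilde N_j,N_i,N_j)$ under $\PP$ and $\PP^\circ$ are within $n^{-c}$ in total variation.
\end{lemma}
\begin{proof}
Fix $u$ and list the $2u$ entries of $A_P$ between $\{i,j\}$ and $U$ as $Y_1,\dots,Y_{2u}$. For a fixed value $\gamma\ge0$, let $H_l(\gamma)$ be the conditional entropy $H(Y_l\mid\F,x_i,x_j)$. It is nonincreasing in $\gamma$, and by \eqref{eq:kl} its total decrease is at most $2\rho$.

Each of $Y_1,\dots,Y_{l-1}$ can be generated as an independent $\Ber(\rho)$ mask times a Bernoulli variable with mean $f_P$. Give the remaining entries independent dummy masks. Let $T'$ be the set of $v\in U$ for which at least one of the two masks equals $1$. Then $Y_{<l}$ is a function of the masks, $x_i$, $x_j$, $x_{T'}$ and independent randomness. The masks are independent of $(\F,Y_l)$ and the latent variables. Adding $T'$ to $T\cap U$ raises the parameter from $\gamma$ to $\gamma+\kappa$, where $\kappa=-2\log(1-\rho)\le4\rho$. Hence $H(Y_l\mid\F,x_i,x_j,Y_{<l})\ge H_l(\gamma+\kappa)$. Averaging over $\gamma$,
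\[
I(Y_l;Y_{<l}\mid\F,x_i,x_j)\le\sqrt n\int_0^{n^{-1/2}}\big(H_l(\gamma)-H_l(\gamma+\kappa)\big)\,d\gamma\le2\rho\kappa\sqrt n.
\]
The sum over $l$ is at most $16D^2/\sqrt n$. This sum is the expected divergence of the conditional law of $(\tilde N_i,\tilde N_j)$ from the product of its coordinate marginals, which is $\Ber(\lambda_{x_i})\otimes\Ber(\lambda_{x_j})$. Now use Pinsker's inequality, and the fact that $\Ber(\lambda)$ and $\Poi(\lambda)$ are within $\sum_v\lambda_v^2\le D^2/n$ in total variation.
\end{proof}

\begin{lemma}\label{lem:predict}
With probability $1-o(1)$, $\|p-\bar p\|_1\le\eps/2$.
\end{lemma}
\begin{proof}
Let $E_S$ be the source entries between $S$ and $S\cup V$, and let $\mathcal O=(\gamma,T,x_T,x_S,E_S)$. Condition on $(\gamma,T)$, which is independent of $G$. The entries of $G$ not touching $T$ are independent of $x_T$. So $I(x_T;G)$ is at most the information between $x_V$ and the entries touching $T$, which is at most $2D|T|$ by \eqref{eq:kl}. Similarly,
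\[
I(x_S,E_S;G\mid x_T)\le I(x_S,E_S;x_V)=I(E_S;x_V\mid x_S)\le2Dn_Q.
\]
Thus $I(\mathcal O;G)\le2D(\sqrt n+n_Q)$. By \eqref{eq:standing} and Lemma~\ref{lem:code},
\[
\EE\,\KL\big(\mathrm{Law}(G\mid\mathcal O)\,\|\,\bar{\mathsf P}\big)=\KL(\mathsf P\|\bar{\mathsf P})+I(\mathcal O;G)\le n^{1-c}.
\]
Expand the left side by the chain rule, one node at a time. Term $u$ compares $\bar p$ with the law of the neighborhood in $U$ of node $u+1$, given $\mathcal O$ and $A_P[U,U]$. For fixed $u$, $\F$ is a function of this conditioning and determines $\bar p$. By convexity, conditioning only on $\F$ does not increase the term. Given $\F$, nodes $u+1$ and $i$ are exchangeable. Averaging over the $\lfloor\eta n/4\rfloor$ possible values of $u$ gives
\[
\EE\,\KL\big(\mathrm{Law}(\tilde N_i\mid\F)\,\|\,\bar p\big)\le n^{-c}.
\]
Pinsker's inequality and Lemma~\ref{lem:pin} give $\EE\|p-\bar p\|_1\le n^{-c}=o(\eps)$. Markov's inequality finishes the proof.
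\end{proof}

\subsubsection{Comparison with the oracle}

Let $h(N_i,N_j)=\EE^\circ[Q_{ij}\mid\F,N_i,N_j]$.

\begin{lemma}\label{lem:oracle}
$\EE^\circ(h-Q_{ij})^2\le R^*(\mathcal M)+o(1)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pin} and the optimality of conditional means, it suffices to find a randomized $[0,1]$-valued function of $(\F,N_i,N_j)$ with risk $R^*+o(1)$ under $\PP$.

Let $U'$ contain each node of $U$ independently with probability $r$. We simulate the triple $(U',\tilde N_i\cap U',\tilde N_j\cap U')$ by $(U'',N_i,N_j)$, where $U''$ contains $N_i\cup N_j$ and each other node of $U$ with probability $r$. Condition on $\F$ and all latent variables. In both triples the nodes $v\in U$ are then independent. With $a=P_{iv}$ and $b=P_{jv}$, the five outcomes for $v$ have these probabilities:
\[
\begin{array}{c|ccccc}
&\text{absent}&\text{no edge}&\text{edge to $i$ only}&\text{edge to $j$ only}&\text{both}\\\hline
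U'&1-r&r(1-a)(1-b)&ra(1-b)&rb(1-a)&rab\\
U''&(1-r)(1-ra)(1-rb)&r(1-ra)(1-rb)&ra(1-rb)&rb(1-ra)&r^2ab
\end{array}
\]
The first four columns agree up to factors $1+O(\rho)$, and the last is $O(\rho^2)$. So the squared Hellinger distance is $O(\rho^2)$ per node, and the triples are within $O(\rho\sqrt n)=o(1)$ in total variation.

With probability $1-o(1)$ we have $|U'|\ge\bar n-\eta n$, so we can form $V^-$ from $S$, $i$, $j$ and the first nodes of $U'$. This choice is independent of the graph and the latent variables. The first triple and $\F$ supply $x_S$ and all of $A_P[V^-,V^-]$, except for the $2n_Q+1$ entries between $\{i,j\}$ and $S\cup\{i,j\}$. These are all zero with probability $1-O(\rho n_Q)=1-o(1)$. Set them to zero and apply the oracle's rule.
\end{proof}

\subsubsection{Control of regression error}

\begin{lemma}\label{lem:ls}
For every $\F$-measurable $B\in[-\frac12,\frac12]^{k\times k}$,
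\[
\EE(\hat Q_{ij}-Q_{ij})^2\le\EE(h_B(N_i,N_j)-Q_{ij})^2+O\big((\log n_Q)^{-1/2}\big).
\]
\end{lemma}
\begin{proof}
Let $\ell(a,y)=y^2+(1-2a)y=(\frac12+y-a)^2-(\frac12-a)^2$. It is affine in $a\in[0,1]$, is $2$-Lipschitz in $y\in[-\frac12,\frac12]$, and vanishes at $y=0$. Suppose $(a_l,\bm y_l)\in[0,1]\times\RR^d$ are independent for $l\le M$, with $\|\bm y_l\|_1\le1$ and $d\|\bm y_l\|_2^2\le b$. Symmetrization and contraction \cite[Theorem 4.12]{LT91} give, with independent signs $\varepsilon_l$,
\begin{equation}\label{eq:rad}
\EE\sup_{\|\bm v\|_\infty\le1/2}\Big|\frac1M\sum_l\big(\ell(a_l,\bm y_l^T\bm v)-\EE\ell(a_l,\bm y_l^T\bm v)\big)\Big|\lesssim\EE\Big\|\frac1M\sum_l\varepsilon_l\bm y_l\Big\|_1\le\sqrt{b/M}.
\end{equation}

Condition on $\mathcal E=(u,x_U,A_P[U,U])$. The map $\bm\phi$ is then fixed, and the pairs $(x_s,N_s)$ for $s\in S\cup\{i,j\}$ are i.i.d. Write $\bm\phi_s=\bm\phi(N_s)$. The truncation ensures $k\|\bm\phi_s\|_2^2\le t$. Let $\hat J(B)$ be the average of $\ell(A_{Q;ss'},\bm\phi_s^TB\bm\phi_{s'})$ over $S_1\times S_2$, and let $J(B)=\EE[\ell(Q_{ij},\bm\phi_i^TB\bm\phi_j)\mid\mathcal E]$. We pass from $\hat J$ to $J$ by three uses of \eqref{eq:rad}.

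First, given all $(x_s,N_s)$, replace $A_{Q;ss'}$ by $Q_{ss'}$. Here $\bm y=\bm\phi_s\otimes\bm\phi_{s'}$, $b=t^2$ and $M=|S_1|^2$. Second, for each fixed $s'\in S_2$, replace the average over $S_1$ by an expectation over $(x_i,N_i)$. Here $\bm v=B\bm\phi_{s'}$, $b=t$ and $M=|S_1|$. Third, for each fixed value of $(x_i,N_i)$, do the same with $S_2$. This gives
\[
\EE\sup_B|\hat J(B)-J(B)|\lesssim t/n_Q+\sqrt{t/n_Q}\lesssim(\log n_Q)^{-1/2}.
\]
Given $\mathcal E$, both $\hat B$ and $\F$ are independent of $(x_i,N_i,x_j,N_j)$. Since $\hat B$ minimizes $\hat J$, the claim follows.
\end{proof}

\subsubsection{Overall error}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Omega$ be the $\F$-measurable event of Lemma~\ref{lem:predict}. We first bound the discarded mass. Define
\[
\mathcal L(N)=\{x:\Poi(r\lambda_x)(N)>\tfrac t2\,p_r(N)\},\qquad\tau_\F=\PP^\circ[x_i\in\mathcal L(N_i)\mid\F].
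\]
By Markov's inequality, $\mu(\mathcal L(N))\le2/t=\log n_Q/n_Q$. Also $|T|\le2\sqrt n$ with probability $1-o(1)$. Given such a $T$ and the other auxiliary randomness, $\mathcal L(N_i)$ is, after relabeling nodes, a rule as in Definition~\ref{defn:loc}. So Lemma~\ref{lem:pin} gives $\EE\tau_\F\le\tau+o(1)$.

Fix $\F$ in $\Omega$, and let $\Lambda_k$ list the first $k$ terms of an i.i.d.\ sequence $\lambda_{y_1},\lambda_{y_2},\dots$ with $y_a\sim\mu$. Almost surely $p_{\Lambda_k}\to p$ and $p_{r\Lambda_k}\to p_r$ pointwise, and hence in $\ell^1$. So $\Lambda_k$ is eventually feasible in Algorithm~\ref{alg:main}. Its discarded mass is
\[
\tau_{\Lambda_k}=\sum_N\frac1k\sum_{a\le k}\Poi(r\lambda_{y_a})(N)\,\ind\big\{\Poi(r\lambda_{y_a})(N)>t\,p_{r\Lambda_k}(N)\big\}.
\]
For each $N$, the indicator is eventually at most $\ind\{y_a\in\mathcal L(N)\}$. Term $N$ is also at most $p_{r\Lambda_k}(N)$, and this bound converges in $\ell^1$. The law of large numbers therefore gives $\limsup_k\tau_{\Lambda_k}\le\tau_\F$. Hence on $\Omega$ the algorithm selects a list $\Lambda$ with
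\[
\|p_\Lambda-p\|_1\le2\eps,\qquad\tau_\Lambda\le\tau_\F+1/n.
\]

Since $(2\eps)^{1-r}\to0$, Theorem~\ref{thm:swap} applies to $f_Q$ with $\xi=o(1)$. Let $B'$ be the resulting matrix. We may choose it measurably in $\F$ from a countable dense set, at a further cost $o(1)$. Put $h'(N,N')=\bm m(N)^TB'\bm m(N')\in[0,1]$. The two measures in Theorem~\ref{thm:swap} are $h\cdot p_r^{\otimes2}$ and $h'\cdot p_{r\Lambda}^{\otimes2}$. Thinning gives $\|p_r-p_{r\Lambda}\|_1\le2\eps$, so
\[
\int|h-h'|\,dp_r^{\otimes2}=o(1).
\]
Let $B_{ab}=B'_{ab}-\frac12$ on $\Omega$, and $B=0$ otherwise. Since $0\le\phi_a\le m_a$ and $\sum_am_a=1$,
\[
|h'(N,N')-h_B(N,N')|\le\tfrac12\big(1-\|\bm\phi(N)\|_1\|\bm\phi(N')\|_1\big).
\]
The bracket lies in $[0,1]$ and has mean $1-(1-\tau_\Lambda)^2$ under $p_{r\Lambda}^{\otimes2}$. All three predictors take values in $[0,1]$. Consequently, on $\Omega$,
\[
\int(h-h_B)^2\,dp_r^{\otimes2}\le\tfrac14\big(1-(1-\tau_\F)^2\big)+o(1).
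\]
The main term is concave and increasing in $\tau_\F\in[0,1]$. By Jensen's inequality and Lemma~\ref{lem:oracle},
\[
\EE^\circ(h_B-Q_{ij})^2=\EE^\circ(h-Q_{ij})^2+\EE^\circ(h-h_B)^2\le R^*(\mathcal M)+\tfrac14\big(1-(1-\tau)^2\big)+o(1).
\]
Lemma~\ref{lem:pin} carries this bound over to $\PP$, and Lemma~\ref{lem:ls} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cutset}}

We may assume $\theta>1/2$. Fix $\alpha\in(2(1-\theta)_+,1)$ and put $R=\log(n_Q/\log n_Q)\to\infty$. Since $1-\alpha/2<\theta$, there is a fixed $s>0$ with
\[
D(1-\alpha/2)(1/e+2s)\le(1-c)R.
\]
Take a rule as in Definition~\ref{defn:loc}. By relabeling, it gives a set $\mathcal L_v$ for each $v\notin T_0$, with the same success probability.

Fix a set $J$ of $\lceil\alpha n\rceil$ nodes outside $T_0$, and let $E_J$ be the event that $x_v\in\mathcal L_v$ for all $v\in J$. Let $\PP_J$ be the law in which the source entries touching $J$ are replaced by independent $\Ber(\rho/e)$ variables. Under $\PP_J$, $x_J$ is independent of $(A_P,x_{T_0})$, so $\PP_J[E_J]\le e^{-R|J|}$. At most $|J|n(1-\alpha/2)$ pairs touch $J$. By H\"older's inequality and Lemma~\ref{lem:pair},
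\begin{align*}
\PP[E_J]&\le\Big(\EE_J\Big(\frac{d\PP}{d\PP_J}\Big)^{1+s}\Big)^{\frac1{1+s}}\PP_J[E_J]^{\frac s{1+s}}\\
&\le\exp\Big(\frac{s|J|}{1+s}\big(D(1-\alpha/2)(1/e+2s)-R\big)\Big)\le e^{-cnR}.
\end{align*}
There are at most $2^n$ sets $J$. So with probability $1-o(1)$ the rule succeeds on fewer than $\lceil\alpha n\rceil$ nodes. Taking expectations, its success probability is at most $\alpha+o(1)$. Now let $\alpha$ decrease to $2(1-\theta)_+$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

The upper bound in (a) follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:cutset}. The upper bound in (b) is given by the constant estimate $1/2$. A constant target shows that $\Reg\ge0$. For the remaining lower bounds we draw the model at random, and compare the average risk of any estimator with the average oracle risk.

\subsubsection{A source that the oracle can decode}

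Let $D\to\infty$ with $D=O(\log n)$, and fix $\beta\in(0,1)$. There are $k_0$ \emph{common} types and $k\ge k_0$ \emph{rare} types, where $\log k_0\sim\sqrt D$ and
\begin{equation}\label{eq:rate}
\limsup\frac{e\log k}{D}<1-\frac\beta2.
\end{equation}
The latent variable of node $v$ includes a type $a_v$. It is a uniform rare type with probability $\beta$, and a uniform common type otherwise. Let $\Gamma$ be a symmetric table of i.i.d.\ $\Ber(1/e)$ entries indexed by types. We consider any source such that
\begin{equation}\label{eq:source}
f_P=1\ \text{ when }\Gamma_{aa'}=1,\qquad f_P=O(1/D)\ \text{ when }\Gamma_{aa'}=0.
\end{equation}
Edges of the second kind are called \emph{light}.

Fix $\beta'\in(\beta,1)$ that also satisfies \eqref{eq:rate}. An assignment $\hat a$ of types to nodes is \emph{balanced} if it uses each type at most $2n/k_0$ times and gives rare types to at most $\beta'n$ nodes. It \emph{violates} an edge $vv'$ if $\Gamma_{\hat a_v\hat a_{v'}}=0$. The decoder picks uniformly among the balanced assignments that violate the fewest edges.

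\begin{lemma}\label{lem:decode}
With probability $1-o(1)$ over $\Gamma$ and the data, the decoder is wrong on at most $nD^{-5}$ nodes.
\end{lemma}
\begin{proof}
There are $e^{O(D)}=n^{O(1)}$ types, and $n/k_0=n^{1-o(1)}$. By Chernoff bounds, the true assignment $a$ is balanced with probability $1-o(1)$. For a balanced $\hat a$ let $J=\{v:\hat a_v\ne a_v\}$, $\alpha=|J|/n$ and $M=(\alpha-\alpha^2/2)n^2$. Among the pairs touching $J$, let $n_{11}$ and $n_{10}$ count those where $(\Gamma_{a_va_{v'}},\Gamma_{\hat a_v\hat a_{v'}})$ equals $(1,1)$ and $(1,0)$ respectively.

\emph{Step 1: the table.} We claim that with probability $1-o(1)$, for all balanced $a$ and $\hat a$,
\begin{equation}\label{eq:counts}
n_{11}=\frac M{e^2}+O(n^2D^{-6}),\qquad n_{10}=\frac{(e-1)M}{e^2}+O(n^2D^{-6}).
\end{equation}
Let $q=\lceil D^{14}\rceil$. Call a list of $q$ type pairs $(b_l,\hat b_l)$ \emph{separated} if the sets $\{b_l,\hat b_l\}$ are pairwise disjoint. For such a list, consider the indices $l<l'$ with $b_l\ne\hat b_l$ or $b_{l'}\ne\hat b_{l'}$. The entries $\Gamma_{b_lb_{l'}}$ and $\Gamma_{\hat b_l\hat b_{l'}}$ over these indices are all distinct entries of the table, hence independent. By Hoeffding's inequality, the counts of the patterns $(1,1)$ and $(1,0)$ are within $q^2D^{-6}$ of their means, except with probability $4\exp(-q^2D^{-12})$. There are only $e^{O(qD)}$ lists. So with probability $1-o(1)$ this holds for all separated lists.

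Now fix balanced $a$ and $\hat a$, sample $q$ nodes independently and uniformly, and list their pairs $(a_v,\hat a_v)$. The list is separated with probability $1-O(q^2/k_0)$. Taking the expectation of the two pattern counts over this sample gives \eqref{eq:counts}.

\emph{Step 2: the edges.} Condition on the model and the latent variables. Consider a set $J$ with $|J|\ge nD^{-5}$. By Bernstein's inequality, two statements hold except with probability $e^{-c|J|\sqrt D}$. First, the number of non-light edges touching $J$ is within $|J|D^{3/4}$ of its mean. Second, at most $|J|D^{3/4}$ light edges touch $J$. There are $e^{O(|J|\log D)}$ sets of each such size. So with probability $1-o(1)$ both statements hold for all of them.

\emph{Step 3: wrong assignments.} Fix a balanced $\hat a$ with $\alpha\ge D^{-5}$. Let $X_{11}$ and $X_{10}$ count the edges among the $n_{11}$ and $n_{10}$ pairs. They are independent binomials with success probability $\rho$. The truth violates exactly the light edges, and the two assignments agree on pairs not touching $J$. If $\hat a$ is a minimizer, Steps 1 and 2 therefore force
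\[
X_{10}\le|J|D^{3/4},\qquad X_{11}\ge\rho M/e-o(|J|D).
\]
Markov's inequality applied to $D^{-X_{10}}$ and to $e^{X_{11}}$ bounds the probability of these two inequalities by
\[
\exp\big(-\rho n_{10}+(e-1)\rho n_{11}-\rho M/e+o(|J|D)\big)=\exp\big(-\rho M/e+o(|J|D)\big),
\]
where we used \eqref{eq:counts}. The number of balanced assignments with this value of $\alpha$ is at most
\[
\binom n{|J|}(2k_0)^{|J|}k^{(\alpha\wedge\beta')n}=\exp\big((\alpha\wedge\beta')n\log k+o(|J|D)\big).
\]
We have $\rho M/e\ge(\alpha\wedge\beta')(1-\beta'/2)nD/e$ and $\alpha\wedge\beta'\ge\alpha\beta'$. By the choice of $\beta'$, the product of the last two displays is at most $e^{-c|J|D}$. The sum over $|J|\ge nD^{-5}$ tends to zero.
\end{proof}

The oracle applies Lemma~\ref{lem:decode} to its $(1-o(1))n$ nodes. This multiplies $D$ by $1-o(1)$ and preserves the hypotheses. The decoder treats all nodes symmetrically, so any given node is decoded correctly with probability $1-o(1)$.

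\subsubsection{Lower bound in part (a)}

Let $\theta<1$, so that $D\to\infty$. Fix $0<\beta<\min\{1,2(1-\theta)\}$ and take $k=n_Qk_0$. Then $e\log k/D\to\theta$, so \eqref{eq:rate} holds. Let the latent variable be the type, and let $f_P=\Gamma$. Draw an independent uniform sign $\sigma_a$ for each rare type, and set $\sigma_a=1$ for common types. The target is
\[
f_Q(a,a')=\tfrac12(1+\sigma_a\sigma_{a'}).
\]
By Lemma~\ref{lem:decode}, the average oracle risk is $o(1)$.

Fix $i,j\notin S$. With probability $1-(1-\beta)^2-O(n_Q/k)$, one of these two nodes has a rare type shared by no other node of $S\cup\{i,j\}$. The sign of that type enters neither $A_P$ nor $A_Q$. So given the data and all types, $Q_{ij}$ is a fair bit. Every estimator therefore has average risk at least $\frac14(1-(1-\beta)^2)-o(1)$. Letting $\beta$ increase to $\min\{1,2(1-\theta)\}$ gives $\liminf\Reg\ge\mathcal R(\theta)$.

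\subsubsection{Lower bound in part (b)}

Scaling $f_P$ down lets us assume $D=(1+\delta)\frac e2\log n$. Fix $0<\beta<\delta/2$ and an integer $g\ge2$. Take $k_0$ and $k$ divisible by $2g^3$, with $k\sim n^{1/2+\delta/4}$. Then $e\log k/D\to\frac{1+\delta/2}{1+\delta}\le1-\delta/4$, so \eqref{eq:rate} holds.

Split the rare types equally into \emph{holders} and \emph{witnesses}. Split each of the common, holder and witness families equally into $g^3$ colors, and write $\mathrm{col}(a)$ for the color of type $a$. A latent variable is a triple $(a,y,w)$ of a type, a uniform sign $y$, and a uniform key $w\in\{\pm1\}^{g^3}$, all independent. Draw a table of independent uniform signs $\sigma_{aa'}$, indexed by a holder type and a witness type.

Set $f_P=1$ when $\Gamma_{aa'}=1$. When $\Gamma_{aa'}=0$ and $a$ is a holder, set
\[
f_P\big((a,y,w),(a',y',w')\big)=
\begin{cases}
(g^4/D)\,\ind\{w(\mathrm{col}(a'))=\sigma_{aa'}\}&a'\text{ a witness},\\
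(g/D)\,\ind\{w(\mathrm{col}(a'))=y'\}&a'\text{ common}.
\end{cases}
\]
Extend by symmetry and set all other values to zero. This source satisfies \eqref{eq:source}. The target is $f_Q=\frac12(1+yy')$.

\emph{The oracle succeeds.} Let $i$ be common. Suppose it has a light edge to a holder $v$, and $v$ has a light edge to a witness $v'$ of the same color as $i$. Then $y_i=\sigma_{a_va_{v'}}$.

Note that $(1-1/e)/4>1/7$. Apply Hoeffding's inequality and a union bound, first to the rows of the two tables and then to the latent variables. With probability $1-o(1)$, within $V^-$, each common node has at least $\beta n/7$ holders to which a light edge has positive probability. Likewise each holder has at least $\beta n/(7g^3)$ such witnesses of each color. The probabilities of these edges are $g/n$ and $g^4/n$. So a path as above exists except with probability $2e^{-g\beta/7}+o(1)$.

The oracle reads $y_i$ correctly if, in addition, all types in the graph ball $\mathcal B_i$ of radius two around $i$ are decoded correctly. Let $J$ be the set of wrongly decoded nodes. We have $\EE|\mathcal B_v|^2=O(D^4)$. By symmetry, Cauchy--Schwarz and Lemma~\ref{lem:decode},
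\[
\PP[\mathcal B_i\cap J\ne\emptyset]\le o(1)+\frac1{|V^-|}\EE\Big[\ind\{|J|\le2nD^{-5}\}\sum_{v\in J}|\mathcal B_v|\Big]\le o(1)+O(D^{-5/2}D^2)=o(1).
\]
Hence the average oracle risk is at most $2\beta+4e^{-g\beta/7}+o(1)$.

\emph{Every estimator fails.} Generate each possible light edge as an independent mask, with mean $g^4/n$ or $g/n$, times the indicator in $f_P$. Condition on $\Gamma$, the types, the non-light edges and the masks. All the signs $y$, $w$ and $\sigma$ remain independent and uniform. Call a pair \emph{open} if its mask equals $1$.

Fix $i,j\notin S$. If $i$ is rare, then $y_i$ does not enter the data. Suppose $i$ is common, with color $o$. Let $\mathcal V$ be the set of holders forming an open pair with $i$. Let $\mathcal P$ be the set of open pairs between $\mathcal V$ and witnesses of color $o$. Flip $y_i$, the bits $w_v(o)$ for $v\in\mathcal V$, and each entry of $\sigma$ used by a pair in $\mathcal P$. This preserves the law of the signs and replaces $Q_{ij}$ by $1-Q_{ij}$. It leaves the data unchanged unless one of the following occurs.
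\begin{enumerate}
\item Some $v\in\mathcal V$ forms an open pair with another common node of color $o$. This has probability at most $g\cdot g/g^3=1/g$.
\item An open pair outside $\mathcal P$ has the same two types as a pair in $\mathcal P$. We have $\EE|\mathcal P|=O(1)$. So the expected number of such coincidences is $O(1/k)$ for pairs sharing a node and $O(n/k^2)$ for disjoint pairs. Both tend to zero.
\end{enumerate}
These two events are determined by the conditioning. Outside them, $Q_{ij}$ is a fair bit given the data. Therefore
\[
\liminf\Reg\ge\tfrac14(1-1/g)-2\beta-4e^{-g\beta/7}.
\]
Let $g\to\infty$ and then $\beta\to0$. In both constructions the latent space is finite and the target depends on one sign per node, which proves the last claim of the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:fixed}}

Write the spectral expansion $f_P(x,y)=\sum_l\omega_l\varphi_l(x)\varphi_l(y)$ with $\omega_l\ne0$. Since $\varphi_l(x)=\omega_l^{-1}\langle W_x,\varphi_l\rangle$, the value $f_P(x,y)$ is almost everywhere a function of $(W_x,W_y)$. So for $i,j\notin S$ the data depend on $x_i,x_j$ only through $W_{x_i},W_{x_j}$. This gives the lower bound.

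After thinning we have $D\le\log n_Q\le\frac34\cdot\frac e2\log n$ and $e\log(n_Q)/D\ge e$. Theorem~\ref{thm:upper} and Proposition~\ref{prop:cutset}, applied along subsequences, bound the risk by $R^*+o(1)$. It remains to show that $R^*\le R_\infty+o(1)$.

For a probability matrix with entries at most $\rho$, the restricted least squares estimator with $k$ blocks satisfies \cite{KTV17}
\[
\frac1{n^2}\EE\|\hat P-P\|_F^2\lesssim\frac1{n^2}\|P-P^{(k)}\|_F^2+\rho\Big(\frac{\log k}n+\frac{k^2}{n^2}\Big),
\]
where $P^{(k)}$ is the best $k$-block approximation and diagonals are ignored. Step functions are dense in $L^2(\mu\otimes\mu)$ and $D\to\infty$. So the expectation of the right side is $o(\rho^2)$ when $k$ grows slowly enough. Apply this on $V^-$. By exchangeability, the posterior mean $\hat f_{is}$ of $f_P(x_i,x_s)$ given $A_P[V^-,V^-]$ has mean squared error $o(1)$, the same for every pair.

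The oracle knows $x_S$. For each bounded measurable $\varphi$ it can therefore compute $\frac1{n_Q}\sum_{s\in S}\hat f_{is}\varphi(x_s)$, which differs from $\langle W_{x_i},\varphi\rangle$ by $o(1)$ in probability. The same holds for $j$. Countably many such functionals generate the $\sigma$-field of $(W_{x_i},W_{x_j})$. Hence $\EE[Q_{ij}\mid W_{x_i},W_{x_j}]$ is an $L^2$ limit of bounded continuous functions of finitely many of them. Substituting the oracle's estimates into these functions gives $\limsup R^*\le R_\infty$. \qed

\end{document}
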